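# An Iterated-Logarithm Tradeoff between Storage, Deadline and Throughput in Coded Computing of High-Degree Polynomials over On–Off Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrange coding protects the evaluation of a degree-$d$ polynomial against stragglers, but it costs a factor $d$ in both storage and computation. We ask how much of the computation cost can be avoided when each request has $T$ rounds with feedback, while the stored data is encoded once and never changed.

We consider $n$ independent, identical two-state Markov workers. In each round a good worker completes $\ell\ge T$ evaluations, at affine combinations of its stored chunks, and a bad worker completes none. The capacity is the largest number of data chunks per worker for which requests are recovered exactly and on time, with probability tending to one as $n\to\infty$, on worst-case datasets.

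Let the storage redundancy be $\sigma d$. We find $T$ explicit thresholds for $\sigma$. Below the lowest one the capacity is zero. On the successive open intervals above it, as $d\to\infty$, the capacity has order $1/d$, $1/\ln d$, $1/\ln\ln d$, and so on, with one more logarithm at each threshold. In every logarithmic regime we determine the leading constant to within a factor $1-(T-1)/\ell$. The rates are achieved by a strategy that we call *Replicate-and-Recode*. The converse allows nonlinear encoders and arbitrary adaptive load allocation.

## 1 Introduction

Cloud services often apply a stream of functions to a fixed dataset, under deadlines and on machines whose speeds fluctuate. Yang, Pedarsani and Avestimehr [1] modeled this setting with two-state Markov workers. Their strategy stores a Lagrange encoding [2] of $k$ data chunks and adapts the loads to the observed states. Each request is served within one round, and a polynomial of degree $d$ requires $(k-1)d+1$ results. The storage redundancy is therefore of order $d$, and the number of chunks served per worker is of order $1/d$.

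Our goal is to find out which part of this cost is unavoidable when a request may remain in the system for $T$ rounds. The extra rounds can be used in two ways. The master can retry failed evaluations, which saves computation. It can also wait for more workers to become available, which saves storage.

Two difficulties arise. First, retries alone are not enough: if a chunk is tried a bounded number of times, it is missed with constant probability. Second, the code must be stored before anyone knows which chunks will be missed, and decoding a whole Lagrange codeword costs order $dk$ evaluations even if few chunks remain.

Our main result determines how the two uses of time compete. We assume independent, identical workers that complete $\ell\ge T$ evaluations in a good round and none in a bad round. A worker may evaluate at affine combinations of its stored chunks. Let $1/\sigma_u$ be the probability that a worker is good at least once in $u$ consecutive rounds, and put $\sigma_0=\infty$. At redundancy $\sigma d$, for worst-case datasets and with $n\to\infty$ before $d\to\infty$, the capacity is

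$$
\kappa^*(d,\sigma)=
\begin{cases}
0, & \sigma<\sigma_T,\\
\Theta\big(1/\ln^{(T-u)}d\big), & \sigma_u<\sigma<\sigma_{u-1},\quad 1\le u\le T.
\end{cases}
$$

Here $\ln^{(s)}$ is the $s$-fold iterated logarithm and $\ln^{(0)}d=d$. For $u<T$, Theorem 5.1 also gives the leading constant to within a factor $1-u/\ell$.

One-round Lagrange coding needs redundancy $\sigma_1d$ in this model. With any fixed percentage more storage, a second round raises the rate from order $1/d$ to order $1/\ln d$, and a third raises it to order $1/\ln\ln d$. Conversely, each round that must be spent compensating for scarce storage exponentiates the cost per chunk.

The *Replicate-and-Recode (RR)* strategy first replicates the unfinished evaluations more and more heavily. The workers then build, from their own storage, a short Lagrange-type code for exactly the chunks that remain.

For the converse, we show that limited storage leaves a fixed set of chunks *fragile*: a bounded number of failures stops the workers available in the last rounds from recovering them. A reliable strategy must therefore solve a high-degree instance on these chunks in the earlier rounds. We then bound the cost of that instance.

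### 1.1 Related Prior Work

We group the literature into two lines and then list the tools that we borrow.

**Scheduling over several rounds.** Timely throughput was introduced by Hou, Borkar and Kumar [3] and brought to coded computing in [1], which is the closest work to ours. Sequential schemes for matrix multiplication [4] and gradient coding [5] let a job span several rounds, and [5] combines retries with coding. Their guarantees are stated for deterministic families of straggler patterns. The schemes in [6, 7] adapt loads over fixed coded storage, mainly for linear computations. The idea of increasing replication from round to round is familiar from parallel load balancing [8].

**Coded evaluation of polynomials.** Yu et al. [2] found the optimal worst-case recovery threshold for linear encoders. Our device of dividing the workers among the factors of a polynomial is in the spirit of their converse. Rudow, Rashmi and Guruswami [9] allow arbitrary evaluation points and decoders, as we do. They show that linear dependencies in the data can help, so a converse must consider worst-case data. Cross subspace alignment codes [10] trade larger worker inputs for a smaller download. Multiplying stored Reed–Solomon symbols by a selection polynomial, as RR does, is the star-product idea from private information retrieval [11, 12]. We know of no earlier characterization of the joint effect of storage, deadline and degree.

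**Tools.** We use Friedgut's junta theorem [13, 14], the splitting theorem of Lovitz and Petrov [15] (see also [16]), and count matroids [17, 18]. Inequality (4) adapts the converse for priority encoding transmission [19].

## 2 System Model

### 2.1 Computation Model

There are a master and $n$ workers. The dataset consists of chunks $X_1,\dots,X_k$ in a vector space $\mathbb V$ over a field $\mathbb F$ with at least $n+k$ elements. Before the first round, each worker stores $r$ elements of $\mathbb V$. These may be arbitrary functions of the dataset, and they never change.

In round $m$ a request arrives. It is a polynomial $f_m$ on $\mathbb V$ of degree at most $d$, and it may be served in rounds $m,\dots,m+T-1$. Vector-valued polynomials are treated coordinatewise.

A *task* is one evaluation of one pending polynomial at an affine combination of a worker's stored chunks. In each round the master gives every worker at most $\ell$ tasks. Its choice may be randomized and may depend on the entire past. We count evaluations only, and do not charge for forming combinations or for decoding.

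A request is *completed* if its returned values determine $f_m(X_1),\dots,f_m(X_k)$. That is, every polynomial of degree at most $d$ that vanishes at its returned points must vanish at every $X_j$. Otherwise the request *fails*.

The deadline $T$ and the local combinations are our additions to the model of [1].

### 2.2 Network Model

Each worker is good ($g$) or bad ($b$) in each round. A good worker returns all its tasks, and a bad worker returns none. The states follow independent stationary Markov chains that are unaffected by the assignments. All chains have the same self-transition probabilities $p_{gg},p_{bb}\in(0,1)$ and stationary law $(\pi_g,\pi_b)$. The master knows these parameters and the states in all earlier rounds, including an initial round $0$.

Let $q_g=p_{gg}$ and $q_b=1-p_{bb}$ be the probabilities of being good given the previous state. Define

$$
p=\min(1-q_g,1-q_b),\qquad
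\gamma=\sum_{\xi\in\{g,b\}}\pi_\xi\ln\frac1{1-q_\xi},
$$

$$
a_u=1-\pi_b\,p_{bb}^{\,u-1},\qquad \sigma_u=1/a_u\qquad(u\ge1).
$$

Thus $a_u$ is the probability of being good at least once in $u$ rounds, and $\infty=\sigma_0>\sigma_1>\sigma_2>\cdots>1$.

### 2.3 Problem Formulation

**Definition 2.1 (Capacity).** The timely computation throughput of a strategy is

$$
R=\liminf_{M\to\infty}\frac1M\sum_{m=1}^M\mathbb P(\text{request $m$ is completed}).
$$

A rate $\kappa>0$ is *achievable at redundancy* $\sigma d$ if there are an integer $r\le\sigma d\kappa$ and strategies with $k=\lfloor\kappa n\rfloor$ such that $R\to1$ as $n\to\infty$, uniformly over all spaces $\mathbb V$ and all datasets. The *capacity* $\kappa^*(d,\sigma)$ is the supremum of the achievable rates, or $0$ if there are none.

**Problem Statement.** For fixed $T$, $\ell\ge T$ and transition probabilities, determine how $\kappa^*(d,\sigma)$ depends on $d$ and $\sigma$.

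Unless stated otherwise, asymptotic notation refers to $d\to\infty$ with the other parameters fixed. We write $L_s=\ln^{(s)}d$. For $\sigma_u<\sigma<\sigma_{u-1}$, put

$$
\theta=\frac{\sigma_{u-1}-\sigma}{\sigma_{u-1}-\sigma_u}\ \ \text{if }u\ge2,\qquad \theta=1\ \ \text{if }u=1. \tag{1}
$$

## 3 Replicate-and-Recode (RR) Strategy

### 3.1 Data Encoding in RR

Consider first a small case. Split the data into pairs, and encode the first two pairs by

$$
P_1(z)=(1-z)X_1+zX_2,\qquad P_2(z)=(3-z)X_3+(z-2)X_4 .
$$

Worker $i$ stores the value of each pair's polynomial at a point $\alpha_i$. Suppose that only $f(X_1)$ and $f(X_3)$ are missing. The curve $Q=(1-z/2)P_1+(z/2)P_2$ satisfies $Q(0)=X_1$ and $Q(2)=X_3$, and worker $i$ can form $Q(\alpha_i)$ locally. Any $2d+1$ values $f(Q(\alpha_i))$ now suffice, however many pairs there are.

In general, choose distinct field elements $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_k$. Partition a collection of chunks into groups of size at most $k_0$, and let $G(j)$ be the group of chunk $j$. For each group $G$, let $P_G$ be the polynomial of degree less than $|G|$ with $P_G(\beta_j)=X_j$ for $j\in G$. Worker $i$ stores $P_G(\alpha_i)$ for every $G$.

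**Lemma 3.1 (Recoding).** *For every nonempty set $J$ of these chunks, each worker can be given one task so that any $d(|J|+k_0-2)+1$ results determine $f(X_j)$ for all $j\in J$.*

*Proof.* Let $(\lambda_j)_{j\in J}$ be the Lagrange basis for the nodes $(\beta_j)_{j\in J}$, and put

$$
Q_J(z)=\sum_{j\in J}\lambda_j(z)P_{G(j)}(z).
$$

Since $\sum_j\lambda_j=1$, the point $Q_J(\alpha_i)$ is an affine combination of the chunks of worker $i$. We have $Q_J(\beta_j)=X_j$ for $j\in J$ and $\deg Q_J\le|J|+k_0-2$. It remains to interpolate $f\circ Q_J$. ∎

We now specify the placement. Fix $1\le u\le T-1$, $\sigma\in(\sigma_u,\sigma_{u-1})$ and a small $\delta\in(0,1/4)$.

If $u\ge2$, there are two *classes* $v\in\{u,u-1\}$, with data fractions $\mu_u=\theta+\delta<1$ and $\mu_{u-1}=1-\mu_u$. If $u=1$, there is one class, with $\mu_1=1$. In both cases $\sigma':=\sum_v\mu_v\sigma_v<\sigma$. Put

$$
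\nu_v=\frac{\mu_v\sigma_v}{\sigma'},\qquad
\kappa=\frac{(1-3\delta)(\ell-u)\gamma}{\mu_uL_{T-u}},\qquad
c=\lceil\sqrt d\,\rceil,
$$

$$
r_0=\lceil\kappa c\rceil+4,\qquad r_1=\lfloor\sigma d\kappa\rfloor-r_0=(1-o(1))\sigma d\kappa .
$$

Up to rounding, assign $\mu_vk$ chunks and $\nu_vn$ workers to class $v$.

**Coded storage.** Split the chunks of each class evenly into $r_1$ groups. Encode them as above on the workers of that class.

**Uncoded storage.** Form $\lfloor n/c\rfloor$ disjoint *clusters* of $c$ workers, without regard to class. Spread the chunks of each class evenly over the clusters. Every worker stores all chunks of its cluster. For large $n$, a cluster has at most $\mu_v\kappa c+2$ chunks of class $v$, and hence at most $r_0$ in total.

Each worker stores at most $r_0+r_1\le\sigma d\kappa$ chunks.

### 3.2 Load Allocation in RR

For each request, class $v$ passes through three phases.

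**(1) Replication Phase.** The first $T-v$ rounds are called stages $s=T-v,\dots,1$, in this order. In stage $s$, for each $\xi\in\{g,b\}$, every unfinished chunk is assigned to

$$
t_{\xi,s}=\lceil(1+\delta)\pi_\xi L_s/\gamma\rceil
$$

workers of its cluster whose previous state is $\xi$. The copies for all requests are dealt to these workers in one cyclic pass, chunk by chunk.

A cluster *gives up* on this request and class, and assigns no more copies for it, if either of the following holds at the start of a stage $s$.

- (a) For some $\xi$, fewer than $(1-\delta)\pi_\xi c$ of its workers have previous state $\xi$.
- (b) The stage is not the first one, and more than $2r_0L_s^{-1-\delta}$ of its chunks in the class are unfinished.

**(2) Recoding Phase.** Let $J_v$ be the set of all chunks of class $v$ that are unfinished after the first phase. If it is nonempty, every worker $i$ of class $v$ is asked for $f_m(Q_{J_v}(\alpha_i))$ in each of the last $v$ rounds.

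**(3) Decoding Phase.** The master recovers the remaining values by Lemma 3.1.

**Lemma 3.2.** *For all sufficiently large $d$, RR gives each worker at most $\ell$ tasks per round and achieves the rate $\kappa$.*

The proof is in Appendix A.

## 4 Upper Bound on the Capacity

Take affinely independent chunks, and choose an affine map $\mathbb V\to\mathbb F^k$ that sends $X_j$ to the unit vector $e_j$. We identify each task with the image of its evaluation point. Whatever the encoder, the tasks of worker $i$ then lie in a fixed subspace $W_i\subseteq\mathbb F^k$ of dimension at most $r$. Write $W_Z=\sum_{i\in Z}W_i$.

A set $S$ of vectors *determines $j$ in degree $D$* if every homogeneous form of degree $D$ that vanishes on $S$ vanishes at $e_j$. By duality, this is equivalent to

$$
e_j^{\otimes D}\in\operatorname{span}\{v^{\otimes D}:v\in S\}.
$$

The returned tasks of a completed request determine every $j$ in degree $d$. Deleting coordinates other than $j$ preserves the property of determining $j$.

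### 4.1 Work Needed in a Given Number of Rounds

Give a task the *weight* $\ln\frac1{1-q_\xi}$, where $\xi$ is the previous state of its worker. By stationarity,

$$
\mathbb E[\text{total weight assigned in one round}]\le n\ell\gamma. \tag{2}
$$

Define $\Lambda_1(D)=D$ and $\Lambda_{\tau+1}(D)=1+\ln\Lambda_\tau(D)$. For fixed $\tau$, we have $\Lambda_\tau(D)\sim\ln^{(\tau-1)}D$ as $D\to\infty$.

**Lemma 4.1 (Work).** *For integers $D,\tau\ge1$ and reals $A,\varepsilon>0$, there is a constant $K_0$, independent of $n$ and $k$, with the following property. Suppose that at most $Ak$ vectors of $\mathbb F^k$ are assigned adaptively during $\tau$ consecutive rounds. Let $Y$ be their total weight, and let $U$ be the set of indices that the returned vectors do not determine in degree $D$. Then*

$$
\mathbb EY\ge(\Lambda_\tau(D)-\varepsilon)k-K_0\,\mathbb E|U| .
$$

The proof is in Appendix B. This lemma makes no use of the storage constraint, to which we turn next.

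### 4.2 Fragile Chunks

Fix an integer $1\le d'\le d$ and put $x_w=a_w/d'$. Let $Z(x)$ contain each worker independently with probability $x$.

**Definition 4.2 (Fragility).** Given $\eta$ and $K$, an index $j$ is *$w$-fragile* if there is a set $N$ of at most $K$ workers such that

$$
\mathbb P\big(e_j\in W_{Z(x_w)\setminus N}\big)\le\eta .
$$

Let $F_w$ be the set of $w$-fragile indices. It depends on the storage but not on the load allocation.

We use Friedgut's theorem for a biased measure [13; 14, Chapter 10]. For a Boolean function $h$ of $Z=Z(x)$, let

$$
\operatorname{Inf}(h)=\sum_i\mathbb P\big(h(Z\cup\{i\})\ne h(Z\setminus\{i\})\big).
$$

**Theorem (Friedgut).** *For $x\in(0,1)$ and $I,\varepsilon>0$ there is $K$, independent of $n$, such that every Boolean $h$ with $\operatorname{Inf}(h)\le I$ agrees, with probability at least $1-\varepsilon$, with a Boolean function of at most $K$ coordinates.*

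**Lemma 4.3 (Storage).** *For $\delta,\eta\in(0,1)$ and $\rho>0$ there is $K$, independent of $n$ and $k$, such that whenever $nr\le\rho k$,*

$$
\frac{nr}{d'}\ge\sigma_w\big(k-|F_w|-\delta k\big)\qquad(1\le w\le T), \tag{3}
$$

$$
\frac{nr}{d'}\ge\sigma_w\big(k-|F_w|-\delta k\big)+\sigma_{w+1}\big(|F_w|-|F_{w+1}|-\delta k\big)\qquad(1\le w<T). \tag{4}
$$

*Proof.* Take $K$ from Friedgut's theorem with $I=2\rho/\delta$ and $\varepsilon=\eta\delta/4$, large enough for all of $x_1,\dots,x_T$. Fix $w$, let $Z=Z(x_w)$, and put $E=\operatorname{span}\{e_j:j\notin F_w\}$. For $j\notin F_w$ define the decreasing function

$$
h_j(Z)=\mathbf 1\big[e_j\notin W_Z+\operatorname{span}\{e_{j'}:j'<j,\ j'\notin F_w\}\big].
$$

Then

$$
\sum_{j\notin F_w}h_j(Z)=\dim E-\dim(W_Z\cap E).
$$

Adding a worker lowers this sum by at most $r$, and no term increases. Hence $\sum_j\operatorname{Inf}(h_j)\le nr$, so at most $\delta k/2$ indices have $\operatorname{Inf}(h_j)>I$.

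We claim that every other $j\notin F_w$ has $\mathbb Eh_j<\delta/2$. Suppose not, and let $\tilde h$ be an approximation that depends on a set $N$ of at most $K$ workers. Then $\mathbb P(\tilde h=1)\ge\delta/4$, so $\mathbb P(h_j=0\mid\tilde h=1)\le\eta$. Thus some value of $Z\cap N$ makes the conditional probability of $h_j=0$ at most $\eta$. Since $h_j$ is decreasing, the empty value does so too. This makes $j$ fragile, a contradiction. Therefore

$$
\mathbb E\dim(W_Z\cap E)\ge k-|F_w|-\delta k. \tag{5}
$$

Since $\mathbb E\dim W_Z\le x_wnr$, we obtain (3).

For (4), let $\psi(x)=\mathbb E\dim\big((W_{Z(x)}+E)/E\big)$. Adding the workers one at a time gives

$$
\frac{\psi(x)}x=\sum_i\mathbb E\Big[\dim W_i-\dim\big(W_i\cap(E+W_{Z(x)\cap[i-1]})\big)\Big],
$$

which is nonincreasing in $x$. By (5) for $w+1$,

$$
\psi(x_{w+1})\ge\mathbb E\dim W_{Z(x_{w+1})}-\dim E\ge|F_w|-|F_{w+1}|-\delta k .
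$$

Finally,

$$
x_wnr\ge\mathbb E\dim(W_Z\cap E)+\psi(x_w)\ge\mathbb E\dim(W_Z\cap E)+\frac{a_w}{a_{w+1}}\psi(x_{w+1}).
$$

Substitute the two lower bounds and divide by $a_w$. ∎

The next lemma shows that fragile chunks have an earlier effective deadline.

**Lemma 4.4.** *Fix a request and $j\in F_w$. Let $H_j$ be the event that the tasks returned in the first $T-w$ rounds of the request do not determine $j$ in degree $d-d'$. Then*

$$
\mathbb P(H_j)\le d'\eta+p^{-TK}\,\mathbb P(\text{the request fails}).
$$

*Proof.* Let $N$ witness the fragility of $j$. Give each worker an independent uniform label in $[d']$. Let $Z_t$ consist of the workers with label $t$ that are good in at least one of the last $w$ rounds of the request. Each $Z_t$ is distributed as $Z(x_w)$. Hence the event

$$
G=\{e_j\notin W_{Z_t\setminus N}\text{ for all }t\in[d']\}
$$

has probability at least $1-d'\eta$.

Condition on the history before the last $w$ rounds, on the labels, and on the later states of the workers outside $N$. This fixes whether $H_j\cap G$ occurs. With conditional probability at least $p^{TK}$, all workers of $N$ are bad throughout the last $w$ rounds.

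Suppose that this happens together with $H_j\cap G$. By $H_j$, some form $\Phi$ of degree $d-d'$ vanishes on the tasks returned earlier, but not at $e_j$. By $G$, for each $t$ some linear form $\phi_t$ vanishes on $W_{Z_t\setminus N}$, but not at $e_j$. The form $\Phi\phi_1\cdots\phi_{d'}$ has degree $d$, vanishes on every returned task, and is nonzero at $e_j$. So the request fails. Its failure probability is therefore at least $p^{TK}(\mathbb P(H_j)-d'\eta)$. ∎

Together, these lemmas give a converse for every finite degree.

**Theorem 4.5.** *If $\kappa$ is achievable at redundancy $\sigma d$, then $\sigma\ge\sigma_T$ and $\kappa\Lambda_T(d)\le\ell\gamma$. Moreover, for each integer $1\le d'<d$ there are $y_1,\dots,y_{T-1}\in[0,1]$ such that*

$$
\kappa\,y_w\,\Lambda_{T-w}(d-d')\le\ell\gamma\qquad(w\le T-1), \tag{6}
$$

$$
\sigma d/d'\ge(1-y_w)\sigma_w\qquad(w\le T-1), \tag{7}
$$

$$
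\sigma d/d'\ge(1-y_w)\sigma_w+(y_w-y_{w+1})\sigma_{w+1}\qquad(w\le T-2). \tag{8}
$$

*Proof.* We have $\lim nr/k\le\sigma d$, so Lemma 4.3 applies for large $n$ with $\rho=2\sigma d$.

Suppose that $\sigma<\sigma_T$. Take $d'=d$, $\eta=1/(2d)$ and a small $\delta$. By (3), $F_T$ is nonempty for large $n$. For $w=T$ the event $H_j$ is certain, as the constant form $1$ shows. By Lemma 4.4, every request then fails with probability at least $p^{TK}/2$. This contradicts $R\to1$.

Next, apply Lemma 4.1 to each request with $D=d$ and $\tau=T$. A request has at most $T\ell n$ tasks, and $\mathbb E|U|\le k\,\mathbb P(\text{failure})$. Averaging over requests and using (2) gives

$$
n\ell\gamma\ge k\big(\Lambda_T(d)-\varepsilon-K_0(1-R)\big).
$$

Letting $n\to\infty$ and then $\varepsilon\to0$ yields $\kappa\Lambda_T(d)\le\ell\gamma$.

Now fix $d'<d$ and $\delta\in(0,1/4)$, and choose constants in the following order.

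1. Take $K_0\ge1$ from Lemma 4.1 for $D=d-d'$, $\varepsilon=\delta$, $A=2T\ell/(\delta\kappa)$ and all $\tau\le T$.
2. Put $\eta=\delta/(dK_0)$.
3. Take $K$ from Lemma 4.3.

Let $w<T$ and suppose that $|F_w|\ge\delta k$. Keep only the coordinates in $F_w$, and apply Lemma 4.1 to the first $T-w$ rounds of each request. Lemma 4.4 bounds $\mathbb E|U|$. Averaging over requests gives, for large $n$,

$$
n\ell\gamma\ge|F_w|\Big(\Lambda_{T-w}(d-d')-2\delta-K_0p^{-TK}(1-R)\Big).
$$

Let $(y_w)$ be a limit point of the vector $(|F_w|/k)$, first as $n\to\infty$ and then as $\delta\to0$. Either the last inequality holds or $|F_w|<\delta k$, so (6) follows. Inequalities (7) and (8) follow from (3) and (4). ∎

## 5 Optimality of RR

We can now state the tradeoff in full.

**Theorem 5.1.** *Consider the model of Section 2, with the transition probabilities, $T$, $\ell\ge T$ and $\sigma$ fixed.*

1. *For every $d$, we have $\kappa^*(d,\sigma)=0$ if $\sigma<\sigma_T$, and $\kappa^*(d,\sigma)\ge1/(\sigma d)$ if $\sigma>\sigma_T$.*
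2. *If $\sigma_T<\sigma<\sigma_{T-1}$, then $\kappa^*(d,\sigma)=\Theta(1/d)$ as $d\to\infty$.*
3. *If $1\le u\le T-1$ and $\sigma_u<\sigma<\sigma_{u-1}$, then, with $\theta$ as in (1) and as $d\to\infty$,*

$$
\frac{(\ell-u-o(1))\,\gamma}{\theta\,\ln^{(T-u)}d}\ \le\ \kappa^*(d,\sigma)\ \le\ \frac{(\ell+o(1))\,\gamma}{\theta\,\ln^{(T-u)}d}.
$$

*The lower bound in part 3 is attained by RR.*

*Proof.* **Part 1.** The first claim is contained in Theorem 4.5. For the second, take $\kappa=1/(\sigma d)$ and $r=1$, and store one Lagrange codeword for the whole dataset. In each round, every worker evaluates all pending polynomials on its chunk. This is at most $T\le\ell$ tasks. A request needs $d(k-1)+1\le n/\sigma$ distinct results. The fraction of workers that answer it tends in probability to $a_T>1/\sigma$.

**Part 2.** The lower bound comes from part 1. If $T=1$, the upper bound is $\kappa\Lambda_1(d)\le\ell\gamma$. Otherwise, choose $\varepsilon>0$ with $\sigma<(1-\varepsilon)\sigma_{T-1}$ and take $d'=\lceil(1-\varepsilon)d\rceil$. By (7), $y_{T-1}$ is bounded below by a positive constant. Then (6) gives $\kappa=O(1/d)$.

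**Part 3.** The lower bound follows from Lemma 3.2 by letting $\delta\to0$. For $u=1$, the upper bound is $\kappa\Lambda_T(d)\le\ell\gamma$.

For $u\ge2$, take $D=\lceil d/\ln d\rceil$ and $d'=d-D$. Rearranging (8) for $w=u-1$ and then applying (6) gives

$$
\theta-o(1)\le y_{u-1}+\frac{\sigma_u}{\sigma_{u-1}-\sigma_u}\,y_u
\le\frac{\ell\gamma}{\kappa}\left(\frac1{\Lambda_{T-u+1}(D)}+\frac{O(1)}{\Lambda_{T-u}(D)}\right).
$$

Since $T-u\ge1$, we have $\Lambda_{T-u+1}(D)\sim\ln^{(T-u)}d$ and $\Lambda_{T-u+1}(D)=o(\Lambda_{T-u}(D))$. The upper bound follows. ∎

**Example.** Take $p_{gg}=p_{bb}=0.8$, the transition probabilities of the first simulation in [1], and $T=4$. Then $(a_1,\dots,a_4)=(0.5,\,0.6,\,0.68,\,0.744)$. With the thresholds rounded, the theorem gives:

| Redundancy divided by $d$ | Order of the capacity |
|---|---|
| below $1.34$ | $0$ |
| $1.34$ to $1.47$ | $1/d$ |
| $1.47$ to $1.67$ | $1/\ln d$ |
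| $1.67$ to $2$ | $1/\ln\ln d$ |
| above $2$ | $1/\ln\ln\ln d$ |

## 6 Conclusion

For identical on–off workers and high-degree polynomials, the storage redundancy fixes how many rounds must be reserved for collecting coded results. Each remaining round replaces the cost per chunk by its logarithm, and no encoder or adaptive schedule improves this order.

We have not determined the behavior exactly at the thresholds, the constant in the $1/d$ regime, or the gap between $\ell-u$ and $\ell$. Unlike [1], we do not treat unknown or unequal transition probabilities, or bad workers that still finish some tasks. It also remains open whether the same tradeoff holds when workers may not combine their stored chunks.

## References

[1] C.-S. Yang, R. Pedarsani and A. S. Avestimehr. Timely-throughput optimal coded computing over cloud networks. arXiv:1904.05522, 2019.

[2] Q. Yu, S. Li, N. Raviv, S. M. Mousavi Kalan, M. Soltanolkotabi and A. S. Avestimehr. Lagrange coded computing: Optimal design for resiliency, security and privacy. *AISTATS*, 2019.

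[3] I-H. Hou, V. Borkar and P. R. Kumar. A theory of QoS for wireless. *INFOCOM*, 2009.

[4] M. N. Krishnan, E. Hosseini and A. Khisti. Coded sequential matrix multiplication for straggler mitigation. *NeurIPS*, 2020.

[5] M. N. Krishnan, M. R. Ebrahimi and A. Khisti. Sequential gradient coding for straggler mitigation. *ICLR*, 2023.

[6] Y. Yang, M. Interlandi, P. Grover, S. Kar, S. Amizadeh and M. Weimer. Coded elastic computing. arXiv:1812.06411.

[7] K. G. Narra, Z. Lin, M. Kiamari, S. Avestimehr and M. Annavaram. Slack squeeze coded computing for adaptive straggler mitigation. arXiv:1904.07098.

[8] C. Lenzen and R. Wattenhofer. Tight bounds for parallel randomized load balancing. *STOC*, 2011.

[9] M. Rudow, K. V. Rashmi and V. Guruswami. A locality-based approach for coded computation. arXiv:2002.02440.

[10] Z. Jia and S. A. Jafar. Cross subspace alignment codes for coded distributed batch computation. arXiv:1909.13873.

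[11] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti and D. A. Karpuk. Private information retrieval from coded databases with colluding servers. *SIAM J. Appl. Algebra Geom.* 1, 2017.

[12] N. Raviv and D. A. Karpuk. Private polynomial computation from Lagrange encoding. arXiv:1812.04142.

[13] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633.

[16] D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inf. Theory* 61, 2015.

[17] J. Oxley. *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[18] I. Streinu and L. Theran. Sparse hypergraphs and pebble game algorithms. arXiv:math/0703921.

[19] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan. Priority encoding transmission. *IEEE Trans. Inf. Theory* 42, 1996.

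## Appendix A. Proof of Lemma 3.2

**Loads.** Fix a cluster and a round in which (a) does not hold. At most one request is in each stage of each class. Consider the copies given to workers with previous state $\xi$.

The first stage of class $u$ contributes at most

$$
(\mu_u\kappa c+2)\,t_{\xi,T-u}=\big((1+\delta)(1-3\delta)+o(1)\big)\pi_\xi c(\ell-u).
$$

The first stage of class $u-1$, if present, contributes $O(r_0L_{T-u+1})$. By (b), any other stage $s$ contributes $O(r_0L_s^{-\delta})$. These terms are $o(c)$, because $r_0=O(c/L_{T-u})$.

For large $d$ the total is at most $(1-\delta)\pi_\xi c(\ell-u)$, so each worker receives at most $\ell-u$ copies. The copies of one chunk go to distinct workers, since $t_{\xi,s}=o(c)$. A worker of class $v$ also has at most $v\le u$ coded tasks. Its load is therefore at most $\ell$.

**Unfinished chunks.** Given the past, a chunk served in stage $s$ stays unfinished with probability

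$$
\prod_\xi(1-q_\xi)^{t_{\xi,s}}\le e^{-(1+\delta)L_s}=L_{s-1}^{-1-\delta}.
$$

By Hoeffding's inequality, (a) has probability $e^{-\Omega(c)}$ in any given round.

For (b), the number of chunks that survive stage $s+1$ has conditional mean at most $r_0L_s^{-1-\delta}$. It depends on $c$ conditionally independent states, each of which changes it by at most $\ell$. By McDiarmid's inequality, the probability of giving up through (b) at stage $s\ge1$ is at most

$$
\exp\left(-\frac{2r_0^2L_s^{-2-2\delta}}{c\ell^2}\right)\le\exp\big(-\Omega(\sqrt d/\ln^5d)\big).
$$

So for large $d$, a cluster gives up on a given request and class with probability at most $d^{-2}$. A chunk served in stage $1$ survives with probability at most $d^{-1-\delta}$. Hence each cluster contributes at most $2r_0d^{-1-\delta}$ to $\mathbb E|J_v|$.

These contributions are bounded and independent across clusters. Thus, with probability tending to one as $n\to\infty$,

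$$
d|J_v|\le3(r_0/c)\,d^{-\delta}n .
$$

**Decoding.** The groups of class $v$ have size at most $k_0\le\mu_v\kappa n/r_1+2$. With probability tending to one, Lemma 3.1 therefore requires at most

$$
\Big(\frac{\mu_v}{\sigma}+o(1)\Big)n+2d=\Big(\frac{\sigma'}{\sigma}\,a_v\nu_v+o(1)\Big)n+2d
$$

results. Fix $d$ so large that the coefficient of $n$ is less than $a_v\nu_v$. The number of workers of class $v$ that are good at least once in the last $v$ rounds, divided by $n$, tends in probability to $a_v\nu_v$. All these estimates are uniform over requests and datasets, so $R\to1$. ∎

## Appendix B. Proof of Lemma 4.1

We use two known facts.

**Count matroid** [17, Section 11.1; 18]. For a collection $B$ of nonzero vectors and a set $C\subseteq[k]$, let $B[C]$ consist of the members supported in $C$. Call $B$ *sparse* if $|B[C]|\le D(|C|-1)$ for every nonempty $C$. The sparse collections are the independent sets of a matroid. Below, "closure" refers to this matroid. In particular, closure is monotone.

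**Splitting theorem** [15, Theorem 4]. Call a finite multiset of nonzero tensors *connected* if it cannot be split into two nonempty parts whose spans meet only in $0$. If a multiset of tensors $v^{\otimes D}$ is connected and the vectors $v$ span dimension $\rho$, then the tensors span dimension at least $D(\rho-1)+1$. This is trivial for $D=1$ or for a single tensor. We also use the standard fact that the span of a multiset is the direct sum of the spans of its connected components.

The plan is to separate out some tasks that behave like replicas, and to show that every index not served by such a task costs about $D$ other results.

### B.1 Trials

Discard all zero tasks, and number the rounds $1,\dots,\tau$. Tasks of round $\tau$ are *late*, and the others are *early*. Let $\mathcal H_s$ be the history up to and including the assignment in round $s$, before the states of that round are revealed. Order the workers, and order the tasks of each worker within each round.

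An early task is a *trial* if it lies in the closure of the following tasks:

- those returned in earlier rounds;
- those returned by earlier workers in its own round;
- those that precede it on its own worker in that round.

The *owner* of a task is the smallest index in its support. Let $I$ be the set of owners of returned trials. Let $B$ consist of the returned early tasks that are not trials, and let $S$ consist of the returned late tasks. By construction, $B$ is sparse and its closure contains every returned trial.

Charge each returned task its weight divided by its conditional success probability $q$. The expected total charge equals the expected total weight. Each charge is at least $1$, since $\ln\frac1{1-q}\ge q$. If $Y_j$ is the total charge of the returned trials owned by $j$, then

$$
\mathbb EY\ge\sum_j\mathbb EY_j+\mathbb E(|B|+|S|). \tag{9}
$$

### B.2 Cost of the Trials

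We prove that, for each $j$,

$$
\mathbb E\big[Y_j+D\cdot\mathbf 1(j\notin I)\big]\ge\Lambda_\tau(D). \tag{10}
$$

Fix $s<\tau$ and condition on $\mathcal H_s$. Scan the workers in order. *Mark* a worker if it holds a task owned by $j$ that would be a trial if all previously marked workers were bad in this round.

The scan never uses the state of a marked worker. Hence the event that the marked set equals a given set depends only on the states outside that set. Conditionally on the marked set, its states are therefore independent with their original laws.

By monotonicity of closure, each good marked worker returns a trial owned by $j$. If all marked workers are bad, the marking test agrees with the definition of a trial, so no trial owned by $j$ is returned.

Let $Y_{j,s}$ be the part of $Y_j$ from round $s$, and let $\chi_s$ indicate that no trial owned by $j$ is returned in that round. Let $x$ be the sum of $\ln\frac1{1-q}$ over the marked workers. Given the marked set, $\mathbb EY_{j,s}\ge x$ and $\mathbb E\chi_s=e^{-x}$. So for every constant $V\ge1$,

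$$
\mathbb E[Y_{j,s}+\chi_sV\mid\mathcal H_s]\ge\min_{x\ge0}(x+e^{-x}V)=1+\ln V .
$$

Put $V_\tau=D$ and $V_s=Y_{j,s}+\chi_sV_{s+1}$. Backward induction gives $\mathbb E[V_s\mid\mathcal H_s]\ge\Lambda_{\tau-s+1}(D)$. Since $V_1\le Y_j+D\cdot\mathbf 1(j\notin I)$, this proves (10).

### B.3 Counting the Other Tasks

Condition on $\mathcal H_\tau$. Call a nonempty set $C$ *tight* if $|B[C]|=D(|C|-1)$. Singletons are tight. The union of two intersecting tight sets is tight, by sparsity and the inequality

$$
|B[C\cup C']|\ge|B[C]|+|B[C']|-|B[C\cap C']|.
$$

Thus the maximal tight sets partition $[k]$. We call them *blocks*.

Adding a returned trial to $B$ violates sparsity, so its support lies in a block. Call such a block *active*. Each active block contains an element of $I$, so there are at most $|I|$ of them.

We now contract each active block to one coordinate. Extending the field does not change linear dependence, so we may assume that it is infinite. For each active block, choose a linear form in its coordinates that is nonzero on every assigned task whose support meets the block. Replace the coordinates of the block by this form. This defines a linear map $\mathbb F^k\to\mathbb F^{k'}$, under which the support of each task becomes the image of its old support. From now on we work in $\mathbb F^{k'}$.

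Remove from $B$ the tasks supported in an active block, and call the rest $B'$. By tightness,

$$
|B|=|B'|+D(k-k').
$$

The collection $B'$ is sparse. Indeed, if $C$ is the preimage of $C'\subseteq[k']$, then

$$
|B'[C']|=|B[C]|-D(|C|-|C'|)\le D(|C'|-1).
$$

Let $U'$ be the set of indices not determined in degree $D$ by $B'$, $S$ and the unit vectors of the contracted coordinates. Every returned early task outside $B'$ has become a multiple of one of these unit vectors. Hence $|U'|\le|U|$. Call an index *special* if it is contracted or lies in $U'$.

Decompose the tensors $v^{\otimes D}$, for $v$ in the multiset $B'\cup S\cup\{e_1,\dots,e_{k'}\}$, into connected components. Consider a component that contains $t$ tasks and the unit vectors of a nonempty index set $C$. Suppose that $\zeta$ of these indices are special, and that the vectors of the component span dimension $\rho\ge|C|$.

By the direct sum decomposition, the tensor of each nonspecial index in $C$ is spanned by the tensors of the $t$ tasks and the $\zeta$ special indices. The splitting theorem gives

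$$
t+\zeta\ge D(\rho-1)+1 .
$$

If $\zeta\ge1$ or $\rho>|C|$, this implies $t\ge D(|C|-\zeta)$. Call the component *cheap* if $t<D(|C|-\zeta)$. A cheap component therefore has no special index, has all its tasks supported in $C$, and satisfies

$$
t\ge D(|C|-1)+1. \tag{11}
$$

Let $N_{\rm ch}$ be the number of cheap components. Summing over components and adding $D(k-k')$ gives

$$
|B|+|S|\ge D\big(k-|I|-|U|-N_{\rm ch}\big). \tag{12}
$$

### B.4 Cheap Components Are Rare

First, *deleting the late tasks of a cheap component leaves one of its indices undetermined.* Suppose otherwise. By the direct sum decomposition, the collection $B_0$ of its tasks from $B'$ would determine every index of $C$. Apply the component count above to $B_0\cup\{e_j:j\in C\}$. There are no special indices. There are also no cheap components, because (11) contradicts sparsity. Thus $|B_0|\ge D|C|$. This is impossible, since $B_0$ is sparse and supported in $C$.

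Fix integers $m_0$ and $\Delta$. Among $B'$ and the assigned late tasks, call a task *short* if its support has size at most $m_0$. Call an index *heavy* if it lies in the supports of more than $\Delta$ short tasks, and *light* otherwise. There are at most $m_0Ak/\Delta$ heavy indices. Components have disjoint index sets, so at most

$$
k/m_0+m_0Ak/\Delta
$$

cheap components have more than $m_0$ indices or contain a heavy index. Call the remaining cheap components *local*.

Join two light indices if they lie in the support of a common short task. For a light index $j$, let $N(j)$ be the set of workers holding a short late task whose support meets the ball of radius $m_0$ around $j$ in this graph. This set is fixed by $\mathcal H_\tau$, and

$$
|N(j)|\le K_1:=\Delta(1+\Delta m_0)^{m_0}.
$$

Let $E_j$ be the event that $j$ would lie in $U'$ if all workers of $N(j)$ were bad in round $\tau$. This event does not depend on their actual states. Therefore

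$$
\mathbb P(j\in U'\mid\mathcal H_\tau)\ge p^{K_1}\,\mathbb P(E_j\mid\mathcal H_\tau).
$$

The tasks of a local component are short. Their supports connect its index set, since otherwise the component would split. So for each of its indices $j$, the set $N(j)$ contains every worker that holds one of its late tasks. By the first paragraph, $E_j$ occurs for at least one of these indices. It follows that

$$
\mathbb EN_{\rm ch}\le k/m_0+m_0Ak/\Delta+p^{-K_1}\,\mathbb E|U|. \tag{13}
$$

Combining (9), (10), (12) and (13),

$$
\mathbb EY\ge k\Lambda_\tau(D)-Dk\Big(\frac1{m_0}+\frac{m_0A}{\Delta}\Big)-D\big(1+p^{-K_1}\big)\,\mathbb E|U| .
$$

Choose $m_0\ge2D/\varepsilon$ and then $\Delta\ge2Dm_0A/\varepsilon$. The lemma holds with $K_0=D(1+p^{-K_1})$. ∎
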